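# Permutation Testing without Sampling for Any Number of Systems with Bounded Integer Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation tests decide whether differences among NLP systems could be due to chance. For two systems and a structured statistic, convolution gives the exact $p$-value. For $k$ systems, convolution takes time exponential in $k$, so practitioners sample instead. We show that sampling can be avoided when each of the $N$ test entries gives each system $m$ integer counts between $0$ and $G$, with $m$ and $G$ fixed. Our deterministic algorithm computes the $p$-value to additive error $\varepsilon$ in $\mathrm{poly}(N,k)\,\varepsilon^{-o(1)}$ time. It covers Cochran's $Q$, the block-design $F$ statistic, and the range or maximum of any metric of the summed counts, such as $F_1$ or BLEU. For accuracy, the time is $\mathrm{poly}(N,k)\exp(O(\sqrt L\log L))$, where $L=\Theta(\log(Nk/\varepsilon))$. A known hardness theorem rules out a polynomial dependence on $L$ unless $\mathsf{FP}=\#\mathsf P$.

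## 1 Introduction

Do the systems on a leaderboard really differ, or is their ranking an accident of the test set? The classical distribution-free answer is to shuffle the systems' outputs within each test entry and see how often the shuffled leaderboard is as spread out as the real one. This recipe gives the tests of Friedman (1937), Pitman (1938) and Cochran (1950), and the randomized Tukey test used in system evaluation (Carterette, 2012).

For two systems, no sampling is needed. If the statistic depends on a few sums of small integers, its null distribution is a convolution (Pagano and Tritchler, 1983). Zmigrod et al. (2022) used this to give exact paired-permutation tests for accuracy and $F_1$. With $k$ systems, however, the convolution has up to $(GN+1)^{m(k-1)}$ cells. Symmetry shrinks such computations (van de Wiel, 2004; Miller and Harrison, 2013) without making them polynomial in general. For the related tests on contingency tables, the exponent in recent exact algorithms also grows with the size of the table (Abraham, 2026). Monte Carlo (MC) avoids the exponential cost, but it needs on the order of $\varepsilon^{-2}$ samples and its guarantee is only probabilistic.

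This paper removes the exponential dependence on $k$. For fixed $m$ and the statistics of §3, we compute the $p$-value deterministically, to additive error $\varepsilon$, in time

$$(GNk)^{O(1)}\exp\!\Big(O\big((GL)^{m/(m+1)}\log (GL)\big)\Big),\qquad L=\Theta\big(\log (GNk/\varepsilon)\big).$$

When $G$ is also fixed, the second factor is $(Nk/\varepsilon)^{o(1)}$. We assume nothing else about the data. We know of no earlier deterministic algorithm for these tests that is polynomial in $N$, $k$ and $1/\varepsilon$, even for 0/1 accuracy.

The key observation is that averaging over the swaps of a paired-permutation test is the same operation as the product test of quantum information theory (Harrow and Montanaro, 2013). It follows that each Fourier coefficient of the null distribution is either negligible or comes from a function that almost factorizes over the entries. In the second case, only $O(L)$ systems need to be tracked, however large $k$ is. Their symmetry then makes the cost subexponential in $L$.

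## 2 Permutation Testing for Many Systems

**Preliminaries.** We compare $k\ge2$ systems on $N$ entries. On entry $n$, system $j$ receives a vector of counts $x_{n,j}\in\{0,\dots,G\}^m$, where $G\ge1$. Accuracy needs $m=1$, $F_1$ needs $m=2$, and BLEU needs $m=9$. Throughout, $m$ is fixed and constants in $O(\cdot)$ may depend on it.

**The null distribution.** The null hypothesis is that the system labels are exchangeable within each entry, independently across entries. Let $\sigma_1,\dots,\sigma_N$ be independent uniform permutations of $[k]=\{1,\dots,k\}$, and define

$$I_j=(\sigma_1(j),\dots,\sigma_N(j)),\qquad s(i)=\sum_{n=1}^N x_{n,i_n},\qquad S_j=s(I_j).$$

Thus $I_j\in[k]^N$ records which outputs system $j$ receives, and $S_j\in\mathcal S=\{0,\dots,GN\}^m$ is its total.

**The test statistic and the $p$-value.** For a statistic $t$ with observed value $\tau$, the $p$-value is $p=\mathbb P[t(S_1,\dots,S_k)\ge\tau]$.

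**Two tools.** We write $\|\cdot\|$ for the $L^2$ norm, and give $[k]^N$ the uniform distribution. Every $g:[k]^N\to\mathbb C$ has an orthogonal decomposition $g=\sum_{d}g_d$ (Hoeffding, 1948). Its **degree-$d$ part** $g_d$ is a sum of functions that depend on $d$ coordinates and have mean zero in each of them.

Suppose $i$ is uniform and, independently for each $n$, $i'_n$ equals $i_n$ with probability $\rho$ and is otherwise uniform on the other $k-1$ values. This kernel multiplies mean-zero functions of one coordinate by $\kappa=(\rho k-1)/(k-1)$. Hence

$$\mathbb E\big[g(i)\overline{g(i')}\big]=\sum_d\kappa^d\|g_d\|^2.\tag{1}$$

The second tool controls the dependence among systems.

**Lemma 1** (Carlen et al., 2006; Barthe et al., 2011). *Let $A_1,\dots,A_r\subseteq[k]$ be disjoint, and let $Y_a$ be a function of $(I_j)_{j\in A_a}$. Then $\mathbb E\prod_a|Y_a|\le\prod_a\|Y_a\|$.*

App. A gives their short semigroup proof in our setting.

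## 3 Structured Test Statistics

We call a $k$-system statistic **structured** if it is a function of

$$Z=\sum_{j=1}^k\phi(S_j)\tag{2}$$

for some table $\phi:\mathcal S\to\{0,\dots,B\}$, where $B\ge1$. It then suffices to compute the probability mass function (PMF) of $Z$. For $F:[k]^N\to\mathbb C$, define the **product moment**

$$\Phi(F)=\mathbb E\prod_{j=1}^kF(I_j).$$

**Theorem 1.** *The PMF of $Z$ can be recovered to $\ell_1$ error $\varepsilon$ from $kB+1$ product moments $\Phi(f\circ s)$ with $|f|\le1$, each known to within $\varepsilon/(kB+1)$.*

*Proof.* Let $\zeta$ be a primitive $(kB+1)$-th root of unity and put $f_r=\zeta^{r\phi}$. Then $\Phi(f_r\circ s)=\mathbb E\,\zeta^{rZ}$, so

$$\mathbb P[Z=z]=\frac1{kB+1}\sum_{r=0}^{kB}\zeta^{-rz}\,\Phi(f_r\circ s).$$

Each of these $kB+1$ probabilities has error at most $\varepsilon/(kB+1)$. ∎

**Example: sums of squares.** Let $m=1$. Cochran's $Q$ and the block-design $F$ statistic are increasing functions of $\sum_jS_j^2$, so $B=(GN)^2$. Friedman's test with ties is the case where the $x_{n,j}$ are doubled midranks, so that $G=2k$.

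**Example: arbitrary metrics.** Let $h:\mathcal S\to\mathbb Q$ be a metric, given as a table of polynomial bit length. The randomized Tukey test uses the range of $h(S_1),\dots,h(S_k)$. Splitting on the minimum $a$ gives, for $\tau>0$,

$$1-p=\sum_{a\in h(\mathcal S)}\Big(\mathbb P\big[\forall j:h(S_j)\in[a,a+\tau)\big]-\mathbb P\big[\forall j:h(S_j)\in(a,a+\tau)\big]\Big).\tag{3}$$

Each probability equals $\mathbb P[Z=0]$ for a 0/1-valued $\phi$. The statistic $\max_jh(S_j)$ needs only one such probability.

## 4 A Deterministic Permutation Test

By Theorem 1, we must compute $\Phi(F)$ for $F=f\circ s$ with $|f|\le1$. Fix an integer $L\ge2+\log(GNk)$. We aim for error $O(e^{-L})$, and write

$$\Lambda=L\log(GL),\qquad \Gamma=(GL)^{m/(m+1)}\log(GL).$$

"Polynomial" means $(GNkL)^{O(1)}$. App. C checks that polynomially many bits of precision suffice.

A **product function** has the form $v(i)=\prod_nv_n(i_n)$. For such a function, $\prod_jv(I_j)=\prod_{n,j}v_n(j)$ is not random. In particular, if $u$ is a product function with $|u|=1$, then $|\Phi(uF)|=|\Phi(F)|$ for all $F$. We will express $\Phi(F)$ through the quantities

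$$J_b=\mathbb E\Big[\prod_{j\le b}F(I_j)\prod_{j>b}v(I_j)\Big]\tag{4}$$

for a suitable product function $v$ and $b=O(L)$.

We first discard unlikely totals. Let

$$\mu=\mathbb ES_1,\qquad Q(\xi)=\mathrm{Var}(\xi\cdot S_1),\qquad\Sigma=\mathrm{Cov}(S_1)+mG^2\,\mathrm{Id}.$$

The norm $|\xi|_\Sigma=(\xi^\top\Sigma\xi)^{1/2}$ dominates both $\sqrt{Q(\xi)}$ and $G\|\xi\|_1$. The summands of $S_1$ are independent, and $e^y\le1+y+e^Ay^2$ for $|y|\le A$. Therefore

$$\mathbb E\,e^{\xi\cdot(S_1-\mu)}\le\exp\big(e^AQ(\xi)\big)\quad\text{whenever }G\|\xi\|_1\le A.\tag{5}$$

Define the **window** $\mathcal W=\{z\in\mathcal S:(z-\mu)^\top\Sigma^{-1}(z-\mu)\le4mL^2\}$. Apply (5) and Markov's inequality to the vectors of a $\Sigma$-orthonormal basis and their negatives. The probability that some $S_j$ lies outside $\mathcal W$ is then $O(ke^{-2L})=O(e^{-L})$. Setting $f=0$ outside $\mathcal W$ changes $\Phi(F)$ by at most this amount.

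Algorithm 1 gives the whole procedure, with $C_0=10^7$.

```text
def product_moment(f, L):
  1  set f to 0 outside the window;  F ← f∘s
  2  if k < C₀·L: return few_systems(f, 1, k)
  3  u ← fit_product(F)                              ▷ §4.1
  4  if k‖F − u‖² > 432·L: return 0
  5  build v and b* from u                           ▷ §4.2
  6  for b = 0 to b*: J_b ← few_systems(f, v, b)     ▷ §4.3
  7  return the sum in (8)
```

*Algorithm 1: Approximating a product moment.*

The division into a negligible case and a low-degree case resembles the treatment of independent coordinates by Gopalan et al. (2018). Here the factors are dependent, and the distance to a product function takes the place of the variance.

### 4.1 Reduction by Paired Swaps

**Theorem 2.** *For $F=f\circ s$ with $|f|\le1$, one can find in polynomial time a product function $u$ with $|u|=1$ such that*

$$|\Phi(F)|\le4\exp\big(-k\|F-u\|^2/432\big).$$

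Step 3 below is an approximate version of the inductive analysis of the product test by Soleimanifar and Wright (2022).

*Proof.* **Step 1: pair the systems.** For functions of $(i,i')\in[k]^N\times[k]^N$, let $\Pi_n$ average over keeping and swapping $i_n$ and $i_n'$. Then $\Pi=\prod_n\Pi_n$ averages over the $2^N$ swaps of a paired-permutation test. Put $W=\Pi(F\otimes F)$.

Independent swaps within the pairs of systems $(1,2),(3,4),\dots$ preserve the null distribution. We may therefore replace each $F(I_{2a-1})F(I_{2a})$ in $\Phi(F)$ by $W(I_{2a-1},I_{2a})$. Lemma 1 and $|F|\le1$ give

$$|\Phi(F)|\le\|W(I_1,I_2)\|^{\lfloor k/2\rfloor}.\tag{6}$$

**Step 2: make the pair independent.** Let $\|W\|$ denote the norm when the two arguments are independent and uniform. Both this law and that of $(I_1,I_2)$ are invariant under swaps, so $\Pi$ is an orthogonal projection under each. The squared norm of $W$ is thus the average, over $R\subseteq[N]$, of

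$$\mathbb E\big[F(y,z)F(y',z')\overline{F(y',z)}\,\overline{F(y,z')}\big].$$

Here $y,y'$ are the coordinates in $R$, and $z,z'$ are the others.

For fixed $z,z'$, this is $\mathbb E[g(y)\overline{g(y')}]$ with $g=F(\cdot,z)\overline{F(\cdot,z')}$. Compare (1) at $\rho=0$ and $\rho=1/k$. Since $|g|\le1$, making $y,y'$ independent changes the expectation by at most $1/(k-1)$. The same holds for $z,z'$. Hence

$$\|W(I_1,I_2)\|^2\le\|W\|^2+4/k.\tag{7}$$

**Step 3: fit a product greedily.** Let $\psi_0=F$. Given $\psi_{n-1}$, a function of $i_n,\dots,i_N$, form the positive semidefinite $k\times k$ matrix

$$K(j,j')=\tfrac1k\,\mathbb E\big[\psi_{n-1}(j,\cdot)\overline{\psi_{n-1}(j',\cdot)}\big].$$

Choose $a_n:[k]\to\mathbb C$ of norm one whose Rayleigh quotient is within $1/(Nk)$ of the largest eigenvalue of $K$. Set $\psi_n=\mathbb E_{i_n}[\psi_{n-1}\overline{a_n(i_n)}]$. Each $\psi_n$ depends only on the sum of the remaining count vectors, so all of this can be computed by convolution.

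Write $t_n=\|\psi_n\|^2\le1$. The trace of $K$ is $t_{n-1}$, and the Rayleigh quotient of $a_n$ is $t_n$. Thus $\operatorname{tr}K^2\le t_{n-1}t_n+1/(Nk)$.

Let $\Delta(\psi)=\|(1-\Pi)(\psi\otimes\psi)\|^2$, with $\Pi$ acting on the coordinates of $\psi$. Let $P$ project onto the functions of the form $a_n\otimes\chi$. Then $P\psi_{n-1}=a_n\otimes\psi_n$, and

$$\psi_{n-1}\otimes\psi_{n-1}=P\psi_{n-1}\otimes P\psi_{n-1}+E,\qquad (P\otimes P)E=0.$$

The projection $P\otimes P$ commutes with every swap, so $\Delta(\psi_{n-1})=\Delta(\psi_n)+\|(1-\Pi)E\|^2$. Moreover, $\Pi_n$ fixes $P\psi_{n-1}\otimes P\psi_{n-1}$. Therefore

$$
\begin{aligned}
\Delta(\psi_{n-1})-\Delta(\psi_n)&\ge\|(1-\Pi_n)E\|^2=\|(1-\Pi_n)(\psi_{n-1}\otimes\psi_{n-1})\|^2\\
&=\tfrac12\big(t_{n-1}^2-\operatorname{tr}K^2\big)\ge\tfrac14\big(t_{n-1}^2-t_n^2\big)-\tfrac1{2Nk}.
\end{aligned}
$$

Let $a=\prod_na_n$, and rotate its phase so that $\omega=\mathbb E[F\bar a]\ge0$. Then $t_N=\omega^2$. Summing over $n$ gives

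$$\|W\|^2=t_0^2-\Delta(F)\le1-\tfrac14(1-\omega^4)+\tfrac1{2k}.$$

**Step 4: keep the phases.** Write $a_n=|a_n|u_n$ with $|u_n|=1$, and let $u=\prod_nu_n$. Pointwise,

$$|F-u|\le|F-a|+\big||a|-1\big|\le2|F-a|+(1-|F|).$$

We have $\|F-a\|^2\le2-2\omega$. Since $\omega\le\|F\|$, we also have $\|1-|F|\|^2\le1-\|F\|^2\le2-2\omega$. Hence $\|F-u\|^2\le18(1-\omega)\le18(1-\omega^4)$.

By (7), $\|W(I_1,I_2)\|^2\le\exp(5/k-\|F-u\|^2/72)$. Substituting into (6) and using $k/3\le\lfloor k/2\rfloor\le k/2$ proves the bound, with $e^{5/4}<3.5$ in place of $4$. ∎

### 4.2 Reduction to Few Systems

For a function of mean one, Lemma 1 keeps $\Phi$ bounded only when the nonconstant part has norm $O(k^{-1/2})$. The next lemma allows the parts of degree at least two to have constant norm.

**Lemma 2.** *Let $\alpha$ be a constant with $|\alpha|\le1$, let $y$ have degree exactly one, and let $r$ have only parts of degree at least two. If $\|r\|\le1/(8e)$, then*

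$$|\Phi(\alpha+y+r)|\le3\exp\big(44k\|y\|^2\big).$$

*Proof.* Put $g=y+r$. By exchangeability,

$$\Phi(\alpha+g)=\sum_{\ell=0}^k\binom k\ell\alpha^{k-\ell}\,\mathbb E\prod_{j\le\ell}g(I_j).$$

For $\ell\ge1$, choose $\ell$ disjoint blocks of $q=\lfloor k/\ell\rfloor\ge k/(2\ell)$ systems, each containing one of the systems $1,\dots,\ell$. For a block $A$, let $Y_A$ be the average of $g$ over $\sigma_1(A)\times\dots\times\sigma_N(A)$. Shuffling independently within each block and entry preserves the null distribution, so $\mathbb E\prod_{j\le\ell}g(I_j)=\mathbb E\prod_AY_A$.

Two conditionally independent draws from this random product set have the law in (1) with $\rho=1/q$. Then $0\le\kappa\le1/q$, so $\|Y_A\|\le\|y\|/\sqrt q+\|r\|/q$. By Lemma 1 and $\binom k\ell\le(ek/\ell)^\ell$, the $\ell$-th term has modulus at most

$$\Big(e\sqrt{2k/\ell}\,\|y\|+\tfrac14\Big)^\ell\le2^{-\ell}\Big[\big(32e^2k\|y\|^2/\ell\big)^{\ell/2}+1\Big]\le2^{-\ell}\big[e^{44k\|y\|^2}+1\big].$$

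The last step uses $(x/\ell)^\ell\le e^{x/e}$. Summing over $\ell\ge1$ and adding the term $\ell=0$ proves the claim. ∎

We now truncate a Taylor series along a complex line that starts at an easy instance, in the spirit of Barvinok (2016). We need only boundedness, and no zero-free region.

**Theorem 3.** *Let $F$ and $u$ be as in Theorem 2, and suppose that $k\ge C_0L$ and $k\|F-u\|^2\le432L$. In polynomial time one can find a product function $v$ with $\|v\|^k\le e^{216L}$ and an integer $b^*\le k$ such that*

$$\sum_{\ell=0}^{b^*}\binom k\ell\sum_{b=0}^\ell(-1)^{\ell-b}\binom\ell bJ_b\tag{8}$$

*is within $e^{-L}$ of $\Phi(F)$. Moreover, $b^*=O(L)$ and $b^*\log(2k)=O(L\log L)$.*

*Proof.* Put $\eta=\sqrt{432L/k}$ and $\theta=1/(24e\eta)$. The choice of $C_0$ gives $\theta\ge2$.

Split $F\bar u=\alpha+y+r$ into its parts of degree zero, one, and at least two, with $y=\sum_ny_n(i_n)$. Since $\|F\bar u-1\|\le\eta$, each of $|\alpha-1|$, $\|y\|$ and $\|r\|$ is at most $\eta$. Since $|F|\le1$, we have $|\alpha|^2+\|y\|^2\le1$. Both $\alpha$ and the $y_n$ can be computed by convolution with the weights $\bar u_n$. Define

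$$v=\alpha u\prod_n(1+y_n/\alpha).$$

Then $v\bar u=\alpha+y+r'$, where $r'$ has only parts of degree at least two. With $x=\|y\|^2/|\alpha|^2\le2\eta^2$, orthogonality gives $\|r'\|^2\le\sum_{d\ge2}x^d/d!\le\eta^2$. Hence $\|v\|^2\le1+\eta^2$, which is the required norm bound.

Consider the polynomial $R(z)=\Phi(v+z(F-v))$. It satisfies $R(1)=\Phi(F)$ and

$$|R(z)|=\big|\Phi\big(\alpha+y+r'+z(r-r')\big)\big|.$$

For $|z|=\theta$ we have $\|r'+z(r-r')\|\le3\theta\eta=1/(8e)$, so Lemma 2 gives $|R(z)|\le e^{O(L)}$. By Cauchy's estimate, dropping the terms of degree above $b^*$ changes $R(1)$ by at most $e^{O(L)}\theta^{-b^*}$. Since $R$ has degree at most $k$, the choice $b^*=\min\{k,\lceil CL/\log\theta\rceil\}$ gives error at most $e^{-L}$ for a large constant $C$. By exchangeability, the retained coefficients sum to (8).

Finally, $\log(2k)=2\log\theta+O(\log L)$ and $\log(2k)\le L$. These give the bounds on $b^*$. ∎

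### 4.3 Few Systems by Symmetric Expansion

Computing $J_b$ by convolution would still take $(GN)^{O(L)}$ time. We instead write $J_b$ as a sum over $b$ frequencies. Only tightly clustered frequencies matter. These can be expanded around $O(G^m\log(GL))$ distinct points, and the expansion is symmetric among the systems that share a point. Its coefficients are therefore indexed by partitions, of which there are subexponentially many.

**Theorem 4.** *Fix a constant $C$. Let $|f|\le1$ vanish outside $\mathcal W$, let $b\le\min\{k,CL\}$, and let $v$ be a product function with $\|v\|^k\le e^{CL}$. Suppose $f$ and the factors of $v$ are given with polynomially many bits. Then $J_b$ can be computed to within $e^{-C\Lambda}$ in time*

$$(GNkL)^{O(1)}\min\big\{e^{O(\Gamma)},\,(GL)^{O(b)}\big\}.$$

App. B describes this algorithm, `few_systems`, and proves the theorem. We can now state the main result.

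**Theorem 5.** *Fix $m$. Given counts $x_{n,j}\in\{0,\dots,G\}^m$, a table $\phi:\mathcal S\to\{0,\dots,B\}$ and $0<\varepsilon<1$, a deterministic algorithm computes the PMF of $Z$ to $\ell_1$ error $\varepsilon$ in time*

$$(GNkB)^{O(1)}\exp\!\Big(O\big((GL)^{m/(m+1)}\log(GL)\big)\Big),\qquad L=\big\lceil2+\log(GNkB/\varepsilon)\big\rceil.$$

*The second factor can be replaced by $(GL)^{O(L)}$, and by $L^{O(L)}$ if $G\le2k$.*

*Proof.* By Theorem 1, after increasing $L$ by a constant, it suffices to show that Algorithm 1 has error $O(e^{-L})$.

Line 1 contributes $O(e^{-L})$, as shown above. Line 2 is correct by Theorem 4, since $J_k=\Phi(F)$. Line 4 has error at most $4e^{-L}$ by Theorem 2. In the remaining case, Theorem 3 applies. The coefficients in (8) have total modulus at most $(2k)^{b^*+1}=e^{O(\Lambda)}$, so Theorem 4 with a large enough $C$ computes the $J_b$ accurately enough.

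Every call to `few_systems` has $b=O(L)$ and $b\log(2k)=O(L\log L)$. The three time bounds follow from Theorem 4. ∎

**Corollary 1.** *For fixed $m$ and $G$, the $p$-values of the following statistics can be computed deterministically to additive error $\varepsilon$ in time $(Nk)^{O(1)}(Nk/\varepsilon)^{o(1)}$:*

- *Cochran's $Q$ and the block-design $F$ statistic;*
- *the range and the maximum of any metric given as in §3.*

*For Friedman's test with ties, where $G$ grows with $k$, the time is $L^{O(L)}$ with $L=\lceil 2+\log(Nk/\varepsilon)\rceil$.*

*Proof.* Apply Theorem 5 to the examples of §3. In (3), compute each probability to within $\varepsilon/(2|\mathcal S|)$. ∎

## 5 Limits on Exactness

For two systems, the exact $p$-value takes polynomial time. For many systems, this is unlikely to be possible. We use the following result, on which nothing in §4 depends: counting 0/1 matrices with prescribed row sums and with all column sums equal is $\#\mathsf P$-hard (arXiv:2612.34544, 2026).

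**Corollary 2.** *Unless $\mathsf{FP}=\#\mathsf P$, no deterministic algorithm solves the problem of Theorem 5 in time polynomial in $N$, $k$ and $\log(1/\varepsilon)$, even when $m=G=B=1$.*

*Proof.* Given row sums $r_n$ and a column sum $c$, let exactly $r_n$ systems be correct on entry $n$. Let $\phi$ be the indicator that a total differs from $c$. The number of matrices is $\mathbb P[Z=0]\prod_n\binom k{r_n}$. The product is at most $2^{Nk}$, so error $\varepsilon=2^{-Nk-2}$ determines this number. ∎

Our guarantee is additive, so a relative error $\delta$ requires taking $\varepsilon\le\delta p$. The result is also asymptotic: the constants in our proofs are very large, and we have not implemented the algorithm.

## 6 Conclusion

When each entry contributes a fixed number of bounded integer counts, the standard permutation tests for a whole leaderboard can be evaluated without sampling. The time is polynomial in the numbers of entries and systems, and grows more slowly than any power of $1/\varepsilon$. Two questions remain: whether the time can also be made polynomial in $G$, and whether the constants can be reduced enough for practical use.

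## Ethical Concerns

This work is mathematical and uses no data. The tests concern the hypothesis that all systems are exchangeable, and rejecting it does not certify a ranking.

## A Proof of Lemma 1

By continuity, assume that every $|Y_a|$ is positive. A **move** $\nu$ exchanges $\sigma_n(j)$ and $\sigma_n(j')$ for one entry $n$ and one pair $\{j,j'\}$. Let $\mathcal LH=\sum_\nu(H\circ\nu-H)$.

This generator preserves the functions of $(I_j)_{j\in A}$. Indeed, for $j\in A$, summing over $j'\notin A$ replaces $\sigma_n(j)$ once by each value outside $\sigma_n(A)$.

Put $H_a=e^{t\mathcal L}|Y_a|^2>0$ and $R=\prod_a\sqrt{H_a}$. A move changes at most two of the $H_a$, so the AM–GM inequality gives

$$\frac{dR}{dt}=\sum_\nu\frac R2\sum_a\Big(\frac{H_a\circ\nu}{H_a}-1\Big)\ge\sum_\nu(R\circ\nu-R).$$

The right side has mean zero, so $\mathbb ER$ is nondecreasing in $t$. At $t=0$ it equals $\mathbb E\prod_a|Y_a|$. The moves connect all states, so as $t\to\infty$ it tends to $\prod_a\|Y_a\|$. ∎

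## B Proof of Theorem 4

Here constants may also depend on $C$. Since $J_0=\prod_{n,j}v_n(j)$, assume $b\ge1$. Our treatment of the level sets of $V$ follows Halász (1977). Local polynomial approximation of the Fourier transform of a single integer sum appears in Diakonikolas et al. (2016).

We need a standard bound on partitions.

**Lemma 3.** *Fix $\beta>0$. Suppose items have weights at least one, and at most $At^\beta$ of them have weight at most $t$, for every $t>0$. Then the number of multisets of total weight at most $T$ is $\exp\big(O(A^{1/(\beta+1)}T^{\beta/(\beta+1)})\big)$.*

*Proof.* For $y>0$, integration by parts gives $\sum e^{-yw}=O(Ay^{-\beta})$, where $w$ runs over the weights of the items. The number of multisets is at most $e^{yT}\prod(1-e^{-yw})^{-1}$. Its logarithm is at most

$$yT+\sum_{r\ge1}\frac1r\,O\big(A(ry)^{-\beta}\big)=yT+O(Ay^{-\beta}).$$

Take $y=(A/T)^{1/(\beta+1)}$. ∎

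### B.1 Frequencies and cells

Let $M=GN+1$, $\Xi=\{0,1/M,\dots,(M-1)/M\}^m$ and $\mathbf e(z)=e^{2\pi\mathrm iz}$. The discrete Fourier transform gives $f(z)=\sum_{\xi\in\Xi}\hat f(\xi)\,\mathbf e(\xi\cdot(z-\mu))$ on $\mathcal S$. Hence

$$J_b=\sum_{\boldsymbol\xi\in\Xi^b}\Psi(\boldsymbol\xi)\prod_{j\le b}\hat f(\xi_j),\qquad\Psi(\boldsymbol\xi)=\mathbb E\Big[\prod_{j\le b}\mathbf e\big(\xi_j\cdot(S_j-\mu)\big)\prod_{j>b}v(I_j)\Big].\tag{9}$$

The function $\Psi$ is entire and symmetric in $\xi_1,\dots,\xi_b$.

Greedily choose a maximal set of **centers** in $\Xi$ whose pairwise $|\cdot|_\Sigma$-distances exceed one. Assign each $\xi\in\Xi$ to a center $c(\xi)$ within distance one. The frequencies assigned to a center form its **cell**.

An ellipsoid with semi-axes $r_1,\dots,r_m$ contains $O(\prod_a(1+r_a))$ integer points, and the eigenvalues of $\Sigma$ lie in $[1,2mM^2]$. Thus $|\mathcal W|=O(L^m\sqrt{\det\Sigma})$, and each cell has $O(M^m/\sqrt{\det\Sigma})$ elements. Parseval's identity gives $\sum_\xi|\hat f(\xi)|^2\le|\mathcal W|/M^m$. By Cauchy–Schwarz, every center $c$ satisfies

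$$\sum_{\xi:\,c(\xi)=c}|\hat f(\xi)|=O(L^{m/2}).\tag{10}$$

Next, let $D_n=x_{n,\sigma_n(1)}-x_{n,\sigma_n(2)}$ and

$$V(\xi)=\sum_n\mathbb E\sin^2(\pi\,\xi\cdot D_n).$$

By Minkowski's inequality, $\sqrt V$ is subadditive. Also, $\sum_n\mathbb E(\xi\cdot D_n)^2=\frac{2k}{k-1}Q(\xi)$. Elementary bounds on the sine then give

$$V(\xi)\le40\,Q(\xi)\ \text{ for all }\xi,\qquad Q(\xi)\le V(\xi)\ \text{ if }\|\xi\|_1\le1/(2G).\tag{11}$$

For each **anchor** $o\in\Xi$ and each center $c$, compute an integer weight $w_o(c)$ between $1+V(c-o)$ and $3+V(c-o)$. Cut $[0,1)^m$ into $(2mG)^m$ cubes of side $1/(2mG)$. If two centers $c,c'$ lie in one cube and both have weight at most $t$, then

$$|c-c'|_\Sigma^2\le V(c-c')+1\le4t.\tag{12}$$

Centers are more than one apart, so a volume argument in each cube gives

$$\#\{c:w_o(c)\le t\}=O(G^mt^{m/2}).\tag{13}$$

Combining (10) and (13), we get $\sum_\xi|\hat f(\xi)|e^{-w_o(c(\xi))/16}=O(G^mL^{m/2})$ for every anchor. Define $w(\boldsymbol\xi)=\min_o\sum_jw_o(c(\xi_j))$, which depends only on the multiset of cells. Summing over anchors yields

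$$\sum_{\boldsymbol\xi}e^{-w(\boldsymbol\xi)/16}\prod_j|\hat f(\xi_j)|\le M^m\,\big(O(G^mL^{m/2})\big)^b=e^{O(\Lambda)}.\tag{14}$$

### B.2 Only clustered frequencies matter

Fix a matching of $\lfloor b/2\rfloor$ pairs in $[b]$, and average (9) over independent swaps within its pairs. In modulus, a pair $\{j,j'\}$ contributes the factor

$$\prod_n\big|\cos\big(\pi(\xi_j-\xi_{j'})\cdot(x_{n,\sigma_n(j)}-x_{n,\sigma_n(j')})\big)\big|.$$

Its squared norm is at most $e^{-V(\xi_j-\xi_{j'})}$. By Lemma 1,

$$|\Psi(\boldsymbol\xi)|\le e^{CL}\exp\Big(-\frac12\sum_{\{j,j'\}}V(\xi_j-\xi_{j'})\Big).$$

Let $\bar V$ be the average of $V(\xi_j-\xi_{j'})$ over $j\ne j'$, or zero if $b=1$. Some matching has sum at least $(b-1)\bar V/2$. Some anchor $o\in\{\xi_1,\dots,\xi_b\}$ has $\sum_jV(\xi_j-o)\le(b-1)\bar V$. By (11), $w_o(c(\xi))\le2V(\xi-o)+83$. Together with $b\le CL$, these facts give

$$|\Psi(\boldsymbol\xi)|\le e^{O(L)}e^{-w(\boldsymbol\xi)/8}.$$

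Call a multiset of $b$ cells **tight** if $w\le T$. By (14), the other multisets contribute at most $e^{O(\Lambda)-T/16}$ to (9). Choose $T=O(\Lambda)$ so that this is at most $\frac12e^{-C\Lambda}$, and discard them. Again by (14),

$$\sum_{\boldsymbol\xi:\,w(\boldsymbol\xi)\le T}\ \prod_j|\hat f(\xi_j)|\le e^{O(\Lambda)}.\tag{15}$$

We list the tight multisets by a depth-first search for each anchor, and remove duplicates. By (13), each search visits at most $(GL)^{O(b)}$ multisets, which is $e^{O(\Gamma)}$ when $G^m\ge L$. By Lemma 3, it also visits at most $\exp\big(O((G^2\Lambda)^{m/(m+2)})\big)$ multisets, which is $e^{O(\Gamma)}$ when $G^m\le L$.

Since $\Psi$ is symmetric, it suffices to treat one ordering $c_1,\dots,c_b$ of each tight multiset, and multiply by the number of orderings.

### B.3 Expansion around few points

Fix such an ordering and an anchor $o$ for which the weights $w_j=w_o(c_j)$ sum to at most $T$. Put two indices in the same **group** if their centers lie in the same cube and their values of $\lfloor\log_2w_j\rfloor$ agree. There are $H=O(G^m\log(GL))$ groups. Choose one member of each group, and let $z_j$ be the center of the member chosen for the group of $j$.

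For $\xi_j$ in the cell of $c_j$, put $\delta_j=\xi_j-z_j$. Then $G\|\delta_j\|_1\le3/2$, and $Q(\delta_j)=O(w_j)$ by (12). For complex $\lambda$ with $|\lambda|\le2$, Lemma 1 and (5) give

$$|\Psi(\mathbf z+\lambda\boldsymbol\delta)|\le e^{CL}\prod_j\Big(\mathbb E\,e^{-4\pi\,\mathrm{Im}(\lambda)\,\delta_j\cdot(S_1-\mu)}\Big)^{1/2}\le e^{CL+O(T)}=e^{O(\Lambda)}.$$

Let $\Psi_{\le D}$ be the Taylor polynomial of $\Psi(\mathbf z+\boldsymbol\delta)$ of total degree $D$ in $\boldsymbol\delta$. By Cauchy's estimate in $\lambda$, its error is at most $2^{-D}e^{O(\Lambda)}$. By (15), some $D=O(\Lambda)$ makes the total error over all tight multisets at most $\frac12e^{-C\Lambda}$.

### B.4 Evaluating the expansion

It remains to sum $\Psi_{\le D}(\boldsymbol\delta)\prod_j\hat f(\xi_j)$ over the chosen cells.

A **shape** is a multiset of pairs $(\gamma,d)$, where $\gamma$ is a group and $d\in\mathbb Z_{\ge0}^m$, such that $\sum(1+\|d\|_1)\le b+2D$. By Lemma 3, the number of shapes is

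$$\exp\big(O(H^{1/(m+1)}\Lambda^{m/(m+1)})\big)=e^{O(\Gamma)}.$$

Every sub-multiset of a shape is a shape. We will use the fact that a permanent can be computed, by expanding one column at a time, in time polynomial in its order and in the number of sub-multisets of its rows.

For a shape $\varsigma=\{(\gamma_a,d_a)\}_a$ with every $d_a\ne0$, let

$$P_\varsigma=\sum\prod_a\delta_{j_a}^{d_a},$$

where the sum is over distinct indices $j_a\in\gamma_a$. These polynomials span all polynomials of degree at most $D$ that are symmetric within each group. We store our polynomials as linear combinations of them.

**Expanding one entry.** The permutations are independent, so $\Psi=\prod_n\Psi_n$. With $\mu_n=\frac1k\sum_jx_{n,j}$,

$$\Psi_n(\boldsymbol\xi)=\mathbb E\Big[\prod_{j\le b}\mathbf e\big(\xi_j\cdot(x_{n,\sigma_n(j)}-\mu_n)\big)\prod_{j>b}v_n(\sigma_n(j))\Big].$$

The series $\Psi_n(\mathbf z+\boldsymbol\delta)$ is symmetric within each group. Its coefficient of $\prod_j\delta_j^{d_j}$ is $1/k!$ times a $k\times k$ permanent. For $j\le b$, row $j$ depends only on $d_j$ and the group of $j$, and these $b$ pairs form a shape. All other rows equal $v_n$. The rows therefore have at most $(k+1)e^{O(\Gamma)}$ sub-multisets, so we can compute one coefficient for every shape.

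**Multiplying the entries.** Let $p_{\gamma,d}=\sum_{j\in\gamma}\delta_j^d$. Then

$$p_{\gamma,d}\,P_\varsigma=P_{\varsigma\cup\{(\gamma,d)\}}+\sum_{a:\,\gamma_a=\gamma}P_{\varsigma^{(a)}},$$

where $\varsigma^{(a)}$ replaces $d_a$ by $d_a+d$. By induction on the number of pairs, this identity converts in both directions between the $P_\varsigma$ and products of the $p_{\gamma,d}$. Up to degree $D$, both families are indexed by shapes, so the conversion takes $e^{O(\Gamma)}$ operations. In the second family, multiplication is union of multisets. We obtain $\Psi_{\le D}$ by multiplying the $N$ expansions and dropping terms of degree above $D$.

**Summing over the cells.** Compute the moments

$$\mathsf m_j(d)=\sum_{\xi:\,c(\xi)=c_j}\hat f(\xi)(\xi-z_j)^d.$$

The required sum is obtained by replacing each monomial $\prod_j\delta_j^{d_j}$ by $\prod_j\mathsf m_j(d_j)$. If $\varsigma$ has more pairs in some group than that group has members, then $P_\varsigma=0$. Otherwise, pad $\varsigma$ with pairs $(\gamma,0)$ until it matches the group sizes. Form the $b\times b$ matrix with entry $\mathbf 1[j\in\gamma]\,\mathsf m_j(d)$ in row $(\gamma,d)$ and column $j$. The image of $P_\varsigma$ is its permanent, divided by the factorial of the number of padding pairs in each group. The rows again form a shape, so this takes $e^{O(\Gamma)}$ operations.

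The total time is $(GNkL)^{O(1)}e^{O(\Gamma)}$. Alternatively, we can ignore symmetry and store all monomials, of which there are at most $(D+1)^{mb}$. The rows of each permanent then have at most $2^b(k+1)$ sub-multisets, and the time is $(GNkL)^{O(1)}(GL)^{O(b)}$. ∎

## C Numerical Precision

First round $f$ to dyadic complex numbers, within $e^{-2L}$ and keeping $|f|\le1$. This changes $\Phi(F)$ by at most $ke^{-2L}\le e^{-L}$.

In Theorem 2, the tolerance $1/(Nk)$ lets each $a_n$ be a multiple of a dyadic vector with $O(\log(Nk))$-bit entries. Up to normalization, all the $\psi_n$ then have polynomial bit length. Round each value of $u_n$ to a rational point of the unit circle, within $1/(Nk)$. This changes $k\|F-u\|^2$ by at most $4$, which the gap between the constants $3.5$ and $4$ absorbs. The quantities $\alpha$, $y_n$ and $v$ can then be computed exactly.

The window and the cells are defined by rational comparisons. The weights $w_o$ need $V$ only to constant accuracy, and $b^*$ may be rounded up by a constant factor, capped at $k$. Once these choices are fixed, each remaining quantity is a polynomial in $\pi$ and roots of unity. Its degree is polynomial, and its coefficients lie in $\mathbb Q(\mathrm i)$ and have polynomial bit length over a common denominator. It therefore suffices to round $\pi$ and the roots of unity to polynomially many bits and then compute exactly. The time bounds above thus hold for bit operations.
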